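\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A contraction proof for the elliptic system of stochastic\\
production planning with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Canepa, Covei and Pirvu reduced a production planning problem with two
regimes to an elliptic system on a ball, and proved that the system has a
unique classical solution. We give a short proof of their theorem under the
same assumptions: nonzero volatilities, positive switching and discount
rates, and nonnegative, continuous, convex holding costs with a quadratic
bound. Existence, uniqueness and nonnegativity all come from one contraction
mapping, and only linear elliptic theory is used. We also obtain an explicit
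upper bound and a geometrically convergent scheme. The solution is strictly
positive in the open ball unless both holding costs vanish identically.
\end{abstract}

\section{Introduction}

The aim of this note is to simplify the proof of the main theorem of Canepa,
Covei and Pirvu \cite[Theorem 1]{CCP}. That theorem concerns the
Hamilton--Jacobi--Bellman (HJB) system of a factory which operates in two
economic regimes and stops when its inventory leaves a ball. It asserts that
the system has a unique positive classical solution, and that the solution
lies below a paraboloid vanishing on the boundary.

Among the earlier models of this kind, the paper \cite{BSVD} treats random
demand under production constraints, \cite{FSS} lets the demand follow a
Markov chain, and \cite{CLP} ties it to the business cycle. For the system
studied here, the proof in \cite{CCP} removes the gradient terms by a
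logarithmic change of variable and builds a subsolution from four coupled
algebraic inequalities. It then runs a monotone iteration, passes to the
limit, and argues separately for uniqueness. The paper \cite{C25} follows
the same plan with a view to computation. The work \cite[Appendix B]{ABR}
treats more general weakly coupled systems by approximation and compactness.
The shortest earlier argument known to us is an intermediate step in the
study of the whole-space problem in \cite[Lemma 4.1 and Step 2 of Theorem
4.3]{C26}. It combines a comparison principle for the system, a monotone
iteration and compactness. Each of its iterates solves a nonlinear equation,
for which existence and a priori estimates are taken from the theorem of
Amann and Crandall \cite{AC} on quadratic growth in the gradient.

We keep two ingredients of \cite{CCP}: the logarithmic (Hopf--Cole) change
of variable, and the shifted linear iteration, which is classical \cite{S}.
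Our observation is that this iteration is a strict contraction when
distances are measured in the original unknowns. Checking this takes two
partial derivatives, and Banach's theorem then gives existence and
uniqueness together. We need no algebraic system for a subsolution, no
compactness argument for the iterates, no comparison principle for systems
and no theorem on nonlinear equations. The underlying principle, that
monotonicity and discounting produce a contraction, is due to Blackwell
\cite{B}; see \cite{CK} for a recent use with discretized HJB equations. In
the transformed unknowns our distance is a weighted form of Thompson's
metric \cite{T}.

Section \ref{sec2} recalls the model. Section \ref{sec3} contains the
theorem and its proof, followed for completeness by the standard
verification argument.

\section{Formulation of the model}\label{sec2}

The model is taken from \cite{CCP}. Let $w$ be a Brownian motion in
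$\mathbb{R}^N$, $N\geq 1$. The regime $\epsilon(t)\in\{1,2\}$ is a Markov
chain, independent of $w$, which leaves state $i$ at rate $a_i>0$. A
\emph{production rate} is an $\mathbb{R}^N$-valued process $p$,
progressively measurable for the augmented filtration of $(w,\epsilon)$,
with locally square integrable paths. Production and inventory are both
counted net of demand, and the inventory obeys
\begin{equation}\label{state}
dy(t)=p(t)\,dt+\sigma_{\epsilon(t)}\,dw(t),\qquad y(0)=x\in B_R .
\end{equation}
Here $\sigma_1,\sigma_2\neq0$, $R>0$ and
$B_R=\{x\in\mathbb{R}^N:|x|<R\}$. Production ends at the time
$\tau=\inf\{t\geq0:|y(t)|\geq R\}$.

\subsection{The Objective}

Regime $i$ has a discount rate $\alpha_i>0$ and a holding cost $f_i$. As in
\cite{CCP}, we assume that for some $M_1,M_2>0$
\begin{equation}\label{cost}
f_i\text{ is continuous and convex on }\overline{B}_R,\qquad
0\leq f_i(x)\leq M_i|x|^2,\qquad i=1,2.
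\end{equation}
The factory seeks to minimize
\begin{equation}\label{J}
J(p)=E\int_0^\tau D(t)\bigl(|p(t)|^2+f_{\epsilon(t)}(y(t))\bigr)\,dt,
\qquad D(t)=\exp\Bigl(-\int_0^t\alpha_{\epsilon(s)}\,ds\Bigr).
\end{equation}
The discount factor is written $e^{-\alpha_{\epsilon(t)}t}$ in \cite{CCP}.
The two expressions agree if $\alpha_1=\alpha_2$. Otherwise it is $D(t)$
that leads to the stationary system of \cite{CCP}, as noted in
\cite[Remark 3.1]{C26}. This point has no bearing on Theorem \ref{main},
which is a statement about that system alone.

\section{The Methodology}\label{sec3}

Throughout, $i\in\{1,2\}$ and $j=3-i$ is the other regime. For
$x\in\overline{B}_R$ and $\xi\in\mathbb{R}^2$ put
\[
h_i(x,\xi)=f_i(x)+a_i\xi_j-(a_i+\alpha_i)\xi_i .
\]
The HJB system of \cite{CCP}, for the unknown $z=(z_1,z_2)$, is
\begin{equation}\label{hjb}
-\frac{\sigma_i^2}{2}\Delta z_i+\frac14|\nabla z_i|^2=h_i(x,z)
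\ \text{ in }B_R,\qquad z_i=0\ \text{ on }\partial B_R .
\end{equation}
A solution is \emph{classical} if
$z_1,z_2\in C^2(B_R)\cap C(\overline{B}_R)$. Set $s_i=2\sigma_i^2$ and
$u_i=e^{-z_i/s_i}$. The left side of the equation in \eqref{hjb} equals
$\sigma_i^4\Delta u_i/u_i$. Hence, for any $\theta>0$, the system is
equivalent to
\begin{equation}\label{shift}
u_i-\theta\sigma_i^4\Delta u_i=\bigl(1-\theta h_i(x,z)\bigr)e^{-z_i/s_i}
\ \text{ in }B_R,\qquad u_i=1\ \text{ on }\partial B_R .
\end{equation}

We use three textbook facts about scalar linear equations, which for $N=1$
are elementary. Let $\kappa>0$ and $N<r<\infty$.
\begin{itemize}
\item[(L1)] For $g\in C(\overline{B}_R)$ there is
$v\in W^{2,r}(B_R)\subset C^1(\overline{B}_R)$ with $v-\kappa\Delta v=g$
a.e.\ and $v=1$ on $\partial B_R$. If $g$ is locally Lipschitz in $B_R$,
then $v\in C^2(B_R)$ \cite[Theorems 9.15 and 9.19]{GT}.

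\item[(L2)] If $v\in W^{2,r}_{\mathrm{loc}}(B_R)\cap C(\overline{B}_R)$
satisfies $v-\kappa\Delta v\geq0$ a.e.\ and $v\geq0$ on $\partial B_R$, then
$v\geq0$ \cite[Theorem 9.1]{GT}. In particular, the solution in (L1) is
unique in this class.

\item[(L3)] If $0\leq v\in C^2(B_R)$ and
$-\kappa\Delta v+b\cdot\nabla v+cv\geq0$, with $b$ bounded and $c\geq0$
constant, then $v>0$ in $B_R$ or $v\equiv0$ \cite[Theorem 3.5]{GT}.
\end{itemize}

\begin{theorem}[{\cite[Theorem 1]{CCP}}]\label{main}
Let $a_i,\alpha_i>0$ and $\sigma_i\neq0$, and assume \eqref{cost}. Then
\eqref{hjb} has exactly one classical solution $(z_1,z_2)$. It satisfies
\begin{equation}\label{bound}
0\leq z_i(x)\leq-2\sigma_i^2K_i\,(R^2-|x|^2),\qquad\text{where}\quad
K_i=-\frac{(a_i+\alpha_i)R^2}{2N\sigma_i^4}\,
\max_{k=1,2}\frac{M_k}{\alpha_k}<0 .
\end{equation}
Both components are strictly positive in $B_R$ unless
$f_1\equiv f_2\equiv0$.
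\end{theorem}

If $f_1\equiv f_2\equiv0$, the solution is $z\equiv0$, so in that case the
word ``positive'' in \cite{CCP} has to be read as ``nonnegative''.

\begin{proof}
There are three steps. The first shows that the right side of \eqref{shift}
is a contraction on the logarithmic scale, the second deduces existence and
uniqueness, and the third gives the upper bound and positivity.

\medskip\noindent\textbf{Step 1.}
Let $L_0=R^2\max_k M_k/\alpha_k$, so that $0\leq f_i\leq\alpha_iL_0$. Fix
any interval $I=[m,L]$ with $m\leq0$ and $L\geq L_0$. The $h_i$ are bounded
on $\overline{B}_R\times I^2$, so we can choose $\theta>0$ so small that on
this set
\begin{equation}\label{theta}
1-\theta h_i\geq\theta s_i(a_i+\alpha_i),\qquad i=1,2.
\end{equation}
When $z$ takes values in $I^2$, the right side of the equation in
\eqref{shift} is $e^{-F_i(x,z)/s_i}$, where
\[
F_i(x,\xi)=\xi_i-s_i\ln\bigl(1-\theta h_i(x,\xi)\bigr).
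\]
Write $\beta_i=\theta s_i/(1-\theta h_i)$. By \eqref{theta},
\[
\frac{\partial F_i}{\partial\xi_i}=1-(a_i+\alpha_i)\beta_i\geq0,
\qquad
\frac{\partial F_i}{\partial\xi_j}=a_i\beta_i\geq0 .
\]
Their sum is $1-\alpha_i\beta_i$. This is at most a constant $q<1$, because
$\beta_1,\beta_2$ have a positive lower bound on $\overline{B}_R\times I^2$.
The mean value theorem gives
\begin{equation}\label{lip}
|F_i(x,\xi)-F_i(x,\eta)|\leq q\max_k|\xi_k-\eta_k|,\qquad \xi,\eta\in I^2 .
\end{equation}
On the diagonal, $h_i(x,t,t)=f_i(x)-\alpha_it$ is nonnegative for $t=m$ and
nonpositive for $t=L$. Since $F_i$ is nondecreasing in $\xi_1$ and $\xi_2$,
\begin{equation}\label{range}
m\leq F_i(x,m,m)\leq F_i(x,\xi)\leq F_i(x,L,L)\leq L,\qquad \xi\in I^2 .
\end{equation}

\medskip\noindent\textbf{Step 2.}
Let $X$ be the set of continuous maps $\overline{B}_R\to I^2$. It is
complete for the distance
$\|z-\tilde z\|=\max_{i,x}|z_i(x)-\tilde z_i(x)|$. Given $z\in X$, use (L1)
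to solve
\begin{equation}\label{lin}
v_i-\theta\sigma_i^4\Delta v_i=e^{-F_i(x,z(x))/s_i}\ \text{ in }B_R,
\qquad v_i=1\ \text{ on }\partial B_R .
\end{equation}
By \eqref{range}, the right side lies between the constants $e^{-L/s_i}$ and
$e^{-m/s_i}$. So does the boundary value, and hence so does $v_i$, by (L2).
Therefore
\[
(Tz)_i=-s_i\ln v_i
\]
defines a map $T:X\to X$.

Let $\tilde v_i$ correspond to $\tilde z\in X$, and put
$\delta=q\|z-\tilde z\|$. By \eqref{lip},
$e^{-F_i(x,z)/s_i}\leq e^{\delta/s_i}e^{-F_i(x,\tilde z)/s_i}$. Since also
$1\leq e^{\delta/s_i}$, (L2) applies to $e^{\delta/s_i}\tilde v_i-v_i$ and
shows that it is nonnegative. Taking logarithms gives
$(T\tilde z)_i-(Tz)_i\leq\delta$, and by symmetry
\[
\|Tz-T\tilde z\|\leq q\,\|z-\tilde z\| .
\]
By Banach's theorem, $T$ has exactly one fixed point.

The fixed points of $T$ are precisely the classical solutions with values in
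$I^2$. Indeed, for such a solution $u_i=e^{-z_i/s_i}$ solves \eqref{lin}, by
\eqref{shift}, so $u_i=v_i$ and $Tz=z$. Conversely, if $Tz=z$, then
$z_i=-s_i\ln v_i\in C^1(\overline{B}_R)$. The convex function $f_i$ is
locally Lipschitz in $B_R$, and hence so is the right side of \eqref{lin}.
By (L1), $u_i=v_i$ belongs to $C^2(B_R)$, and \eqref{shift} holds
classically.

Taking $I=[0,L_0]$, we obtain a classical solution with
$0\leq z_i\leq L_0$. Any two classical solutions are bounded, so both take
values in $I^2$ for a sufficiently large $I$. They therefore coincide.

\medskip\noindent\textbf{Step 3.}
Write the equation for $z_i$ as
\begin{equation}\label{pos}
-\frac{\sigma_i^2}{2}\Delta z_i+\frac14|\nabla z_i|^2+(a_i+\alpha_i)z_i
=f_i+a_iz_j .
\end{equation}
The right side lies between $0$ and $(a_i+\alpha_i)L_0=-2N\sigma_i^4K_i$.
Dropping the last two terms on the left, which are nonnegative, gives
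$\Delta z_i\geq4N\sigma_i^2K_i$. Thus $z_i+2\sigma_i^2K_i(R^2-|x|^2)$ is
subharmonic and vanishes on $\partial B_R$. It is therefore nonpositive,
which proves \eqref{bound}.

Finally, \eqref{pos} and (L3), with $b=\frac14\nabla z_i$, show that $z_i>0$
in $B_R$ or $z_i\equiv0$. In the second case \eqref{pos} forces
$f_i\equiv z_j\equiv0$, and the equation for $z_j$ then gives $f_j\equiv0$.
\end{proof}

\begin{remark}
In the unknowns $u_i$, the map $T$ is the iteration of \cite{CCP} with the
shifts $\Lambda_i=-1/(\theta\sigma_i^4)$, and the proof supplies an error
bound for it. For $I=[0,L_0]$ we have $|h_i|\leq(a_i+\alpha_i)L_0$. So
\eqref{theta} holds with $1/\theta=\max_i(a_i+\alpha_i)(L_0+2\sigma_i^2)$,
and then $1-\theta h_i\leq2$ and $\beta_i\geq\theta\sigma_i^2$. Consequently,
for every starting point $z^0\in X$,
\[
\|T^nz^0-z\|\leq L_0\bigl(1-\theta\min_i\alpha_i\sigma_i^2\bigr)^n .
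\]
\end{remark}

\subsection{Verification}

It remains to connect the solution $z$ with the control problem. We follow
the martingale argument of \cite[Theorem 2]{CCP}, with the discount factor
of \eqref{J}, and claim no novelty for it.

By Step 2, $\nabla z_i$ is bounded and locally Lipschitz in $B_R$. Solving
between consecutive jumps of $\epsilon$, we see that \eqref{state} with the
feedback
\begin{equation}\label{feedback}
p^*(t)=-\tfrac12\nabla z_{\epsilon(t)}(y(t))
\end{equation}
has a unique solution up to its exit time from $B_R$. We set $p^*=0$ after
that time.

\begin{theorem}\label{ver}
Under the assumptions of Theorem \ref{main}, the cost \eqref{J} satisfies
$J(p)\geq J(p^*)=z_{\epsilon(0)}(x)$ for every production rate $p$ and every
fixed initial state $(x,\epsilon(0))\in B_R\times\{1,2\}$.
\end{theorem}

\begin{proof}
By \eqref{hjb}, every vector $p\in\mathbb{R}^N$ satisfies
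\[
\frac{\sigma_i^2}{2}\Delta z_i+p\cdot\nabla z_i+a_i(z_j-z_i)-\alpha_iz_i
+|p|^2+f_i=\bigl|p+\tfrac12\nabla z_i\bigr|^2 .
\]
Let $\tau_n=n\wedge\inf\{t\geq0:|y(t)|\geq R-1/n\}$. Apply It\^o's formula
for switching diffusions \cite{YZ} to $D(t)z_{\epsilon(t)}(y(t))$ on
$[0,\tau_n]$. The martingale terms have bounded integrands, so, as an
identity in $[0,\infty]$,
\[
E\bigl[D(\tau_n)z_{\epsilon(\tau_n)}(y(\tau_n))\bigr]
+E\int_0^{\tau_n}D\,\bigl(|p|^2+f_\epsilon(y)\bigr)\,dt
=z_{\epsilon(0)}(x)
+E\int_0^{\tau_n}D\,\bigl|p+\tfrac12\nabla z_\epsilon(y)\bigr|^2\,dt .
\]
Let $n\to\infty$, so that $\tau_n\uparrow\tau$. The first term tends to zero
by bounded convergence: if $\tau<\infty$ we use $z=0$ on $\partial B_R$, and
if $\tau=\infty$ we use $D(\tau_n)\to0$. Monotone convergence in the two
integrals gives
\[
J(p)=z_{\epsilon(0)}(x)
+E\int_0^{\tau}D\,\bigl|p+\tfrac12\nabla z_\epsilon(y)\bigr|^2\,dt .
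\]
The last term is nonnegative, and it vanishes for the feedback
\eqref{feedback}.
\end{proof}

\end{document}
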